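\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\begin{document}

\title{How Many Channel States Does Age-Optimal Scheduling Need under Imperfect Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station collects updates from $N$ power constrained sensors over i.i.d.\ fading channels and serves at most $M$ of them per slot. An imperfect channel estimate determines the energy and the success probability of a transmission, and each sensor reports this pair through a fixed quantizer with $Q$ values. We ask how much the best quantizers increase the optimal \emph{Age of Information} (AoI). If the bandwidth limit holds only on average, the relative increase is $O(1/Q^2)$ with an absolute constant. Under the per-slot limit, with energies and success probabilities in a fixed range $[\kappa,1]$, it is $O(\log(2NJ_\infty)/Q)$, where $J_\infty$ is the unquantized optimum. The order $1/Q$ is exact when $M<N$, the power constraints raise the optimum, and the sensors share a law whose density is bounded above and below on a rectangle with positive loss probabilities. The bound returns to order $1/Q^2$ if the power constraints are removed, or if the pair lies on a smooth curve, as it does without packet loss.
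\end{abstract}

\section{Introduction}
A scheduler that knows the current channel can keep data fresh at a low energy cost, because it can wait for a good slot. This knowledge has to be signalled for every sensor in every slot. The resolution of the channel description is therefore a design parameter, and it is useful to know how much freshness each extra bit buys.

Freshness is commonly measured by the Age of Information (AoI) \cite{kaul}. For on/off channels, the benefit of observing the channel was studied in \cite{talak}. AoI minimization under power and bandwidth constraints was studied in \cite{tangjsac} for lossless channels with $Q$ states. Tang, Wang, Ciblat and Song \cite{source} added imperfect estimation, so that a state $q$ carries a loss probability $\varepsilon_{n,q}$ as well as an energy $\omega_q$. Both \cite{tangjsac} and \cite{source} take the $Q$ states as given and solve a relaxation in which bandwidth is limited on average. Limited feedback has been analyzed for throughput, see e.g.\ \cite{sanayei}, but we know of no earlier bound on the optimal AoI as a function of $Q$.

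The closest general results concern finite-state approximation of constrained Markov decision processes \cite{saldi}. They need a compact state space and give errors of first order in the cell diameter, which is $Q^{-1/2}$ in the plane. Second-order rates are known in static problems. Auctions with scalar values and $Q$ possible bids lose order $Q^{-2}$ of the welfare \cite{bns}. Quantizing the output of a channel with $d+1$ inputs loses order $Q^{-2/d}$ of the mutual information in the worst case \cite{kt,tal}.

In this paper, we let the designer choose the $Q$ states of the model in \cite{source}, and we determine which exponent governs the AoI. The relaxed problem is always one-dimensional: its relative loss is $O(Q^{-2})$ for every channel law (Theorem~\ref{th:relaxed}). For the per-slot problem with bounded dynamic range, we give a scheduler that meets all constraints exactly and loses $O(Q^{-1})$, with only logarithmic dependence on the network size and the optimal AoI (Theorem~\ref{th:upper}). This order is exact for every network with $M<N$, active power constraints and a common two-dimensional law of the kind specified in Theorem~\ref{th:lower}. In such networks the number of bits needed for high accuracy is asymptotically at least twice what the relaxation suggests.

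Section II gives the model. Section III treats the relaxed problem, then the per-slot problem and the converse. Section IV works out an example and Section V concludes. The longer proofs are in the appendices.

\emph{Notations:} For an age vector $\bx$ we write $|\bx|=\sum_nx_n$. The all-one vector is $\one$, the $n$-th unit vector is $\mathbf e_n$, and $\mathbb I\{\cdot\}$ is an indicator. The norm $\|\cdot\|$ is the $\ell^1$ norm. Positive constants $c,C$ may change from line to line and never depend on $Q$.

\section{System Model}
\subsection{Network Model}
Time is slotted. In slot $t$, the channel estimate of sensor $n$ determines a \emph{state}
\[
\xi_n(t)=(\omega_n(t),p_n(t))\in[0,\infty)\times[0,1].
\]
If the base station (BS) schedules the sensor, written $u_n(t)=1$, the sensor spends energy $\omega_n(t)$. Its packet is then delivered with probability $p_n(t)$, independently of other transmissions. States are independent across sensors and slots. The state $\xi_n(t)$ has a known law $\nu_n$ with $\E[\omega_n]<\infty$ and $\E[p_n]>0$.

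\begin{definition}
A $Q$-state \emph{quantizer} for sensor $n$ is a family of measurable functions $\psi_{n,1},\dots,\psi_{n,Q}\ge0$ with sum one. In state $\xi$, the sensor reports $q$ with probability $\psi_{n,q}(\xi)$. The probability and the centroid of report $q$ are
\[
\eta_{n,q}=\int\psi_{n,q}\,d\nu_n,\qquad
\bar\xi_{n,q}=\frac1{\eta_{n,q}}\int\xi\,\psi_{n,q}\,d\nu_n .
\]
\end{definition}

The quantizer does not change with time or with the ages. The sensor still sets its power from its own estimate, but the BS sees only the reports and the outcomes of past transmissions. Writing $\bar\xi_{n,q}=(\omega_{n,q},1-\varepsilon_{n,q})$, the BS faces the model of \cite{source} with sensor-dependent energy levels. If $\nu_n$ has no atoms, a deterministic partition with the same probabilities and centroids exists \cite{dww}, so randomized reports are then only a convenience.

\subsection{Age of Information}
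The AoI of sensor $n$ starts at $x_n(1)=1$. After a delivery in slot $t$ we have $x_n(t+1)=1$, and otherwise $x_n(t+1)=x_n(t)+1$. We write $\bx^{\cB}$ for the age vector that follows $\bx$ when exactly the sensors in $\cB$ deliver. The first slot $t\ge1$ in which sensor $n$ delivers is $\tau_n$.

\subsection{Problem Formulation}
Policies are non-anticipative and may be randomized. Let $1\le M\le N$ and let $\cE_n>0$ be the power budgets.
\begin{pb}[Scheduling]\label{pb:main}
\begin{subequations}
\begin{align}
\inf_\pi\ &J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\E|\bx(t)|,\\
\text{s.t. }&\sum_{n=1}^Nu_n(t)\le M,\quad\forall t,\label{eq:hard}\\
&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[u_n(t)\omega_n(t)]\le\cE_n,\quad\forall n.\label{eq:power}
\end{align}
\end{subequations}
\end{pb}

Let $J_\infty$ be the value of Problem~\ref{pb:main} when the BS sees the states themselves. Let $J_Q$ be the infimum of its value over all $Q$-state quantizers. Define $J^R_\infty$ and $J^R_Q$ in the same way, with \eqref{eq:hard} required only for the long-run expected average. All four values are finite, because scheduling a random sensor with small probability is feasible. A BS that sees the states can quantize them, so $J_Q\ge J_\infty$ and $J_Q^R\ge J_\infty^R$.

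\begin{pb}[Channel Resolution]
Determine how fast $J_Q$ approaches $J_\infty$ as $Q$ grows.
\end{pb}

\section{Problem Resolution}
\subsection{Quantization under the Relaxed Bandwidth Constraint}
In the relaxed problem it is enough to report one number: the fraction of time in which the policy uses the current state.

\begin{theorem}\label{th:relaxed}
For all $N$, $M$, laws and budgets, and all $Q\ge15$,
\[
J_Q^R\le\left(1+\frac4{\lfloor Q/15\rfloor^2}\right)J_\infty^R .
\]
In particular, the same bound holds for $J_Q/J_\infty$ when $M=N$.
\end{theorem}
\begin{IEEEproof}
Fix a policy with finite AoI that is feasible for the unquantized relaxed problem. We treat one sensor at a time and omit $n$. Let $K=\lfloor Q/15\rfloor$.

\emph{Step 1: usage profile.} For integers $x\ge0$ put
\begin{align*}
v_{x,T}&=\frac1T\sum_{t\le T}\Pr(x(t)>x),\\
s_{x,T}(\xi)&=\frac1T\sum_{t\le T}\Pr(x(t)>x,u(t)=1\mid\xi(t)=\xi).
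\end{align*}
Since $\xi(t)$ is independent of $x(t)$, we have $s_{x,T}\le\min\{s_{0,T},v_{x,T}\}$. The age dynamics give
\[
v_{x+1,T}=v_{x,T}-\int p\,s_{x,T}\,d\nu+O(1/T).
\]
Take a subsequence along which, for all sensors and all $x$, $v_{x,T}\to v_x$ and $s_{x,T}\to s_x$ weakly in $L^2(\nu)$. Put $s=s_0$. Then $\int\omega s\,d\nu\le\cE$ by truncating $\omega$, and the integrals $\int s\,d\nu$ sum to at most $M$ over the sensors. On $[0,1]$ define
\[
\mu(v)=\int p\min\{s,v\}\,d\nu,\qquad\phi(v)=v-\mu(v).
\]
The function $\mu$ is concave, nondecreasing and $1$-Lipschitz, with $\mu(0)=0$. So $\phi$, its iterates $\phi^x$, and $\Psi=\sum_{x\ge0}\phi^x$ are convex and nondecreasing. We have $v_0=1$ and $v_{x+1}\ge\phi(v_x)$. By Fatou's lemma, $NJ(\pi)$ is at least the sum of $\Psi(1)$ over the sensors. In particular $r=\mu(1)>0$, and
\begin{equation}\label{eq:half}
\Psi(1)\ge\sum_{x\ge0}(1-rx)^+\ge\frac1{2r}.
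\end{equation}

\emph{Step 2: knots.} For each $j\ge0$ with $K_j=\lfloor K2^{-j/4}\rfloor\ge1$, consider the block $[\ell,2\ell]$ with $\ell=2^{-j-1}$. On this block the slope of $\mu$ lies in $[0,\mu(\ell)/\ell]$. Cut it into at most $2K_j$ intervals, each of length at most $\ell/K_j$ and with slope variation at most $\mu(\ell)/(\ell K_j)$ in its interior. The endpoints and $0$ give knots $\sigma_q$, and their number is at most $2K/(1-2^{-1/4})+2\le Q$.

Let $\hat\mu$ be the linear interpolant of $\mu$ at the knots. On block $j$ we have $\mu-\hat\mu\le\mu(\ell)/(4K_j^2)$ and $K_j\ge K2^{-j/4}/2$. Hence
\begin{equation}\label{eq:delta}
\delta(v):=1-\frac{\hat\mu(v)}{\mu(v)}\le\frac1{K^2\sqrt v}.
\end{equation}
Below the last block $v<K^{-4}$, so \eqref{eq:delta} holds there too.

\emph{Step 3: quantizer and policy.} The sensor rounds $s(\xi)$ at random to one of the two adjacent knots, with mean $s(\xi)$, and reports that knot. Then
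\[
\sum_q\eta_q(1-\varepsilon_q)\min\{\sigma_q,v\}=\hat\mu(v),
\]
because both sides agree at the knots and are linear between them. Let $\hat v_0=1$ and $\hat v_x=\hat v_{x-1}-\hat\mu(\hat v_{x-1})$. Concavity gives $\hat v_x\le(1-r)^x$. At an age $x$ with $\hat v_{x-1}>0$ and report $q$, transmit with probability
\[
\frac{\min\{\sigma_q,\hat v_{x-1}\}-\min\{\sigma_q,\hat v_x\}}{\hat v_{x-1}-\hat v_x}.
\]
Give age $x$ the mass $\hat v_{x-1}-\hat v_x=\hat\mu(\hat v_{x-1})$. The flow of deliveries at age $x$ is then $\hat\mu(\hat v_{x-1})-\hat\mu(\hat v_x)$, so this is the stationary law, and ages of zero mass are never reached. The AoI equals $\sum_{x\ge0}\hat v_x$. Summing over $x$ shows that report $q$ is used a fraction $\sigma_q$ of the times it occurs. As the rounding is unbiased, the power and bandwidth are exactly $\int\omega s\,d\nu$ and $\int s\,d\nu$. So the new policy is feasible.

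\emph{Step 4: comparison.} We have $v-\hat\mu(v)=(1-\delta(v))\phi(v)+\delta(v)v$ and $\Psi(\phi(v))=\Psi(v)-v$. By convexity,
\[
\Psi(\hat v_{x+1})\le\Psi(\hat v_x)-(1-\delta(\hat v_x))\hat v_x .
\]
Summing over $x$ and using \eqref{eq:delta},
\[
\sum_x\hat v_x\le\Psi(1)+\frac1{K^2}\sum_x(1-r)^{x/2}\le\Psi(1)+\frac2{rK^2}.
\]
By \eqref{eq:half}, this is at most $(1+4/K^2)\Psi(1)$.
\end{IEEEproof}

\subsection{Constrained Markov Decision Process of the Network}
Under \eqref{eq:hard} the sensors do not decouple, so we work with the joint age process. The following assumption holds from now on. The energy unit may be chosen separately for each sensor.

\begin{assumption}\label{as:range}
For some $\kappa>0$, every $\nu_n$ is supported on $[\kappa,1]^2$.
\end{assumption}

Write $A=NJ_\infty\ge1$, and call $NJ(\pi)$ the total AoI of $\pi$. We first show that a small excess of power is cheap to remove.

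\begin{lemma}\label{lem:thin}
With or without quantization, suppose a policy satisfies \eqref{eq:hard}, has total AoI $a$, and uses powers at most $(1+\rho)\cE_n$. Then some feasible policy has total AoI at most $(1+2\rho)a$.
\end{lemma}
\begin{IEEEproof}
Run the policy on simulated ages and cancel each transmission independently with probability $\theta=\rho/(1+\rho)$. The BS draws the outcome of a cancelled transmission itself. The simulation has the original law, and \eqref{eq:power} holds.

Let $X_1,X_2,\dots$ be the lengths of the simulated delivery cycles of one sensor, truncated at slot $T$. During cycle $j$, cycle $i<j$ adds $X_i$ to the real age only if the $j-i$ deliveries in between were all cancelled. Given the simulation, the expected excess in the sum of ages is therefore at most
\[
\sum_{i<j}\theta^{j-i}X_iX_j\le\rho\sum_iX_i^2 .
\]
The simulated sum of ages is at least $\frac12\sum_iX_i^2$.
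\end{IEEEproof}

Next we attach prices $\lambda\in[0,\infty)^N$ to energy. The cost of scheduling a set $\cS$ is $|\bx|+\sum_{n\in\cS}\lambda_n\omega_n$.

\begin{lemma}\label{lem:acoe}
There are a number $g=g(\lambda)$ and a function $V$ with $V(\one)=0$ such that
\begin{gather}
V(\bx+\mathbf e_n)\ge V(\bx)+1,\qquad V(\bx)\le2g|\bx|,\label{eq:Vbounds}\\
g+V(\bx)=|\bx|+\E\min_{|\cS|\le M}G_\bx(\cS,\boldsymbol\xi).\label{eq:acoe}
\end{gather}
Here $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ and
\[
G_\bx(\cS,\boldsymbol\xi)=\sum_{n\in\cS}\lambda_n\omega_n+\E_{\cB}[V(\bx^{\cB})],
\]
where $\cB$ contains each $n\in\cS$ independently with probability $p_n$.
\end{lemma}
\begin{IEEEproof}
We use the vanishing discount method \cite{sennott}. Let $V_\beta$ be the optimal $\beta$-discounted cost and $g_\beta=(1-\beta)V_\beta(\one)$. Scheduling a uniformly random sensor shows that $g_\beta$ is bounded in $\beta$.

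Regard a policy as a function of the channel states and outcomes. Its cost from $\bx$ equals its cost from $\one$ plus $\sum_n(x_n-1)D_n$, where
\[
D_n=\sum_{t\ge1}\alpha_t\ge1,\qquad\alpha_t=\beta^{t-1}\Pr(\tau_n\ge t).
\]
Thus $V_\beta(\bx+\mathbf e_n)\ge V_\beta(\bx)+1$. For the policy that is optimal from $\one$, stopping at $\tau_n$ gives
\[
V_\beta(\one)\ge\sum_tt\alpha_t+\E[\beta^{\tau_n}]V_\beta(\one),
\]
that is, $\sum_tt\alpha_t\le g_\beta D_n$. Since $\alpha_t\le1$, we also have $\sum_tt\alpha_t\ge D_n^2/2$. So $D_n\le2g_\beta$, and $V_\beta(\bx)-V_\beta(\one)\le2g_\beta|\bx|$.

Let $\beta\to1$ along a sequence on which $g_\beta$ and all the differences $V_\beta(\bx)-V_\beta(\one)$ converge. Every age vector has finitely many successors, so the discounted Bellman equation tends to \eqref{eq:acoe}.
\end{IEEEproof}

Since $x_n(T)^2\le2\sum_{t\le T}x_n(t)$, every policy with finite AoI satisfies
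\begin{equation}\label{eq:trans}
\E V(\bx(T))=O(\sqrt T).
\end{equation}
Telescoping \eqref{eq:acoe} then shows that its average cost is at least $g(\lambda)$. In particular $g(\lambda)\le A+\lambda\cdot\cE$, where $\cE=(\cE_n)_n$.

A \emph{reference process} is a finite mixture of unquantized stationary Markov policies satisfying \eqref{eq:hard}, each started from an invariant law of the ages. The component is drawn once, at the start. Let $a_n$ and $P_n$ be the mean age and power of sensor $n$ in this process, and put
\[
a=\sum_na_n,\qquad\rho=\max_n(P_n/\cE_n-1)^+ .
\]

\begin{lemma}\label{lem:ref}
Some $\lambda\ge0$ satisfies $g(\lambda)-\lambda\cdot\cE=A$. Moreover, for every $\zeta\in(0,A]$ there is a reference process with
\[
(1+2\rho)a\le A+\zeta,\qquad\E[\tau_n^2]\le300A^2,\quad\forall n.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=\{\lambda\ge0:\lambda\cdot\cE\le4A\}$. On $\Lambda$ we have $g\le5A$. Consider the policy that attains the minimum in \eqref{eq:acoe}. Started from $\one$, it has $\sum_{t\le T}\E|\bx(t)|\le gT$. So it has an invariant law with $\E|\bx|\le g$. Let $a(\lambda)$ and $P(\lambda)$ be the total AoI and the power vector under this law.

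Apply \eqref{eq:acoe} to this policy up to $\tau=\min\{\tau_n,T\}$. Since $x_n(t)\ge t$ for $t\le\tau_n$,
\[
V(\bx)\ge\E_\bx[\tau^2/2-g\tau]\ge\E_\bx[\tau^2]/4-g^2 .
\]
Letting $T\to\infty$ and averaging over the invariant law gives $\E[\tau_n^2]\le12g^2\le300A^2$. This bound passes to mixtures.

Let $\mathcal C$ be the convex hull of the points $(a(\lambda),P(\lambda))$, $\lambda\in\Lambda$. By \eqref{eq:Vbounds}, we may average \eqref{eq:acoe} over any of the invariant laws above. This gives $g(\lambda)=\min_{\mathcal C}(a+\lambda\cdot P)$ on $\Lambda$. By the minimax theorem,
\[
\inf_{\mathcal C}(a+4A\rho)=\max_{\lambda\in\Lambda}\,(g(\lambda)-\lambda\cdot\cE)=:A'\le A .
\]
Choose a mixture with $a+4A\rho\le A'+\zeta$. Then $a\le2A$, so $(1+2\rho)a\le A'+\zeta$. The BS can run this process on simulated ages, which dominate the real ones. Lemma~\ref{lem:thin} gives $A\le A'+\zeta$ for every $\zeta$, so $A'=A$.
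\end{IEEEproof}

\subsection{Decoding a Quantized Report}
The optimal scheduling regions of the network are not known. We avoid them by feeding the reference process with artificial states that have the correct law.

\begin{definition}
A \emph{decoder} for a quantizer of $\nu$ is a random map from the report $q$ to a point $\xi'$ whose unconditional law is $\nu$. Put $\tilde\xi(\xi')=\E[\bar\xi_q\mid\xi']$. The \emph{bias} of the decoder at $\xi'$ is $\tilde\xi(\xi')-\xi'$.
\end{definition}

A scheduler that looks only at $\xi'$ pays the mean energy and obtains the success probability given by $\tilde\xi(\xi')=(\tilde\omega,\tilde p)$. So only the bias matters, and it can be much smaller than the cell diameter. Zero bias is the defining property of dual quantization \cite{pw,jp}, and the mean norm of the bias is a barycentric transport cost \cite{grst}. We use the following static fact as a tool. Its exponent is the familiar one of \cite{dudley,kt}.

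\begin{lemma}\label{lem:dec}
Let $d\in\{1,2\}$. Every law on $[0,1]^d$ has, for every $Q\ge1$, a $Q$-state quantizer and a decoder with $\E\|\tilde\xi(\xi')-\xi'\|\le CQ^{-2/d}$, where $C$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

\subsection{Proposed Scheduling Algorithm}\label{sec:alg}
Fix a reference process, and a quantizer and decoder for each sensor. The BS keeps virtual ages, initialized as in the reference process, and repeats the following steps in every slot.
\begin{enumerate}
\item Decode each report into a virtual state $\xi_n'=(\omega_n',p_n')$.
\item Schedule the set that the reference process chooses for the virtual ages and virtual states.
\item Convert each real outcome into a virtual one. If $\tilde p_n\ge p_n'$, count a real delivery as a virtual delivery with probability $p_n'/\tilde p_n$. If $\tilde p_n<p_n'$, count every real delivery, and also count a real failure with probability $(p_n'-\tilde p_n)/(1-\tilde p_n)$.
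\item Update the virtual ages with the virtual outcomes.
\end{enumerate}
Finally, any excess power is removed as in Lemma~\ref{lem:thin}. The quantizers are obtained by splitting the states into layers of similar importance and applying Lemma~\ref{lem:dec} to each layer.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:range}, let $L=\ln(2NJ_\infty)$. For all $N$, $M$, laws and budgets, and all $Q\ge1$,
\begin{equation}\label{eq:upper2}
J_Q\le(1+CL/Q)\,J_\infty ,
\end{equation}
where $C$ depends only on $\kappa$. Moreover,
\begin{equation}\label{eq:upper1}
J_Q\le(1+CL^2/Q^2)\,J_\infty
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] There is no power constraint, i.e., $\cE_n\ge1$ for all $n$.
\item[(b)] Each state is a function $\xi_n=\gamma_n(z_n)$ of a scalar $z_n\in[0,1]$, where $\gamma_n$ and its derivative are $\Gamma$-Lipschitz. Here $C$ also depends on $\Gamma$.
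\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Case (b), with $\Gamma=1$, covers lossless channels and channels whose loss probability does not depend on the state.

\subsection{Converse}
We call the power constraints \emph{active} if removing \eqref{eq:power} strictly lowers $J_\infty$. By \eqref{eq:half}, this holds whenever some budget is small enough.

\begin{theorem}\label{th:lower}
Let $M<N$. Suppose that all sensors have the same law, supported on a rectangle
\[
\mathcal R=[\omega_-,\omega_+]\times[p_-,p_+]\subset(0,1]\times(0,1),
\]
with a density between two positive constants on $\mathcal R$. The budgets may differ. If the power constraints are active, then
\[
J_Q-J_\infty\ge c/Q,\quad\forall Q\ge1 .
\]
Otherwise $J_Q-J_\infty\ge c/Q^2$ for all $Q\ge1$. The constant $c>0$ depends on the network but not on $Q$.
\end{theorem}
\begin{IEEEproof}
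See Appendix~\ref{app:lower}.
\end{IEEEproof}

The reason is as follows. A sensor competes for the last free channel with a score $hp-\lambda\omega$, where $h$ is the value of a delivery. The score of its competitor is random, so the decision boundary sweeps over a continuum of parallel lines. The value $h$ changes with the ages, so the direction of these lines changes too. A fixed quantizer must therefore resolve both coordinates.

\section{An Example}
Take $N=2$, $M=1$ and $\cE_1=\cE_2=1/8$, with states uniform on $[\frac12,1]\times[\frac12,\frac34]$. Without power constraints, the BS can ignore the channel and serve the sensors in turn until each delivers. The mean success probability is $5/8$, so this gives AoI $\frac32\cdot\frac85=\frac{12}5$. With the constraints, each delivery rate is at most $3/16$, and \eqref{eq:half} gives $J_\infty\ge\frac83>\frac{12}5$. The constraints are thus active, and the theorems give Table~\ref{tab}.

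\begin{table}[h]
\centering
\caption{Increase in optimal AoI caused by $Q$-state reports}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Network&Increase&Theorems\\
\hline
As described&$\Theta(Q^{-1})$&\ref{th:upper}, \ref{th:lower}\\
No power constraint&$\Theta(Q^{-2})$&\ref{th:upper}(a), \ref{th:lower}\\
Constant loss probability&$O(Q^{-2})$&\ref{th:upper}(b)\\
Average bandwidth constraint&$O(Q^{-2})$&\ref{th:relaxed}\\
\hline
\end{tabular}
\end{table}

To come within $\epsilon$ of the optimum, this network needs $\log_2(1/\epsilon)+O(1)$ bits per report. In each of the other three rows, $\frac12\log_2(1/\epsilon)+O(1)$ bits suffice.

\section{Conclusion}
We studied how the number of channel states limits the achievable AoI over i.i.d.\ channels. The relaxed problem loses $O(Q^{-2})$ for every law. With bounded dynamic range the per-slot problem loses $O(Q^{-1})$, and this order is exact for the networks of Theorem~\ref{th:lower} with active power constraints. We do not know whether the factor $L$ in Theorem~\ref{th:upper} can be removed, or how the best constant in Theorem~\ref{th:lower} depends on $M$ and $N$.

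\appendices
\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
We build a Markov chain that starts with law $\nu$, ends at the centroids of a quantizer, and is almost a martingale. One round of the chain captures at least $1/8$ of the mass. Fix an integer $m\ge1$, and put $h=d/m^2$ and $\sigma=8d^2h$.

\emph{Step 1: a coupling.} We use the existence of Schr\"odinger potentials \cite{nutz}: for two probability measures and a bounded measurable function $c(z,u)$, there are bounded measurable $a,b$ such that $e^{c(z,u)-a(z)-b(u)}$ is the density of a coupling with respect to the product measure. Apply this to $\nu$ and the uniform law on $[0,1]^d$. We obtain a coupling of $Z\sim\nu$ and a uniform $U$ with density
\[
f(z,u)=\exp\big((z\cdot u-a(z)-b(u))/\sigma\big).
\]
Define $b$ at every $u$ by $\int f(z,u)\,\nu(dz)=1$. Then $b$ is smooth and convex, and
\[
\nabla b(u)=\E[Z\mid U=u]\in[0,1]^d .
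\]
As in the construction of Stein kernels from moment maps \cite{fathi}, we integrate by parts. Since $\sigma\partial_{u_i}f=(z_i-\partial_ib)f$,
\[
z_i-\E[\partial_ib(U)\mid Z=z]=\sigma\Big(\int_{u_i=1}f-\int_{u_i=0}f\Big).
\]
Each face integral has $\nu$-mean one. Therefore
\begin{equation}\label{eq:drift}
\E\big\|Z-\E[\nabla b(U)\mid Z]\big\|\le2d\sigma\le256/m^2 .
\end{equation}

\emph{Step 2: cells.} We follow Dudley's approximation of convex sets \cite{dudley}. Cut $[0,2]^d$ into $m^d$ equal cubes. For each cube that meets the image of $u\mapsto u+\nabla b(u)$, pick a preimage $u^i$, and let $\ell_i$ be the tangent plane of $b$ at $u^i$. If $u$ maps to the same cube, then
\[
0\le b(u)-\ell_i(u)\le(\nabla b(u)-\nabla b(u^i))\cdot(u-u^i)\le h,
\]
because $y\cdot y'\le\|y+y'\|_2^2/4$. So $[0,1]^d$ is tiled by at most $m^d$ convex polytopes, on each of which one $\ell_i$ is maximal and $0\le b-\ell_i\le h$.

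Let $\Sigma_i$ be a largest simplex in polytope $i$. It has at least a quarter of its volume: for $d=2$, the polygon lies in the triangle whose midpoints are the vertices of $\Sigma_i$. Let $f_i(z)$ be the minimum of $f(z,u)$ over the vertices $u$ of $\Sigma_i$. Since $\ln f$ is concave in $u$, we have $f_i(z)\le f(z,u)$ on all of $\Sigma_i$. For two vertices $u,u'$,
\begin{multline*}
\int\sqrt{f(z,u)f(z,u')}\,\nu(dz)\\
=\exp\Big(\frac{2b(\frac{u+u'}2)-b(u)-b(u')}{2\sigma}\Big)\ge e^{-h/\sigma}.
\end{multline*}
The laws $f(\cdot,u)\nu$ and $f(\cdot,u')\nu$ are thus within total variation distance $\sqrt{1-e^{-2h/\sigma}}\le1/(2d)$. Hence $\int f_i\,d\nu\ge1/2$. The functions $\psi_i=\mathrm{vol}(\Sigma_i)f_i$ satisfy
\[
\sum_i\psi_i\le1,\qquad\sum_i\int\psi_i\,d\nu\ge1/8 .
\]
Let $\bar z_i$ be the centroid of $\psi_i\nu$.

\emph{Step 3: one round.} Given $Z$, draw $U$ from the coupling, and then a fresh $Z^*$ with law $f(\cdot,U)\nu$. If $U\in\Sigma_i$, then with probability $f_i(Z^*)/f(Z^*,U)$ the chain is captured with label $i$ and moves to $Y=\bar z_i$. In all other cases it moves to $Y=Z^*$.

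Given $U$, the captured mass is replaced by its centroid, so $\E[Y\mid Z,U]=\nabla b(U)$. By \eqref{eq:drift}, $\E\|\E[Y\mid Z]-Z\|\le256/m^2$. Label $i$ has probability $\int\psi_i\,d\nu$. The uncaptured part of $Y$ has law $(1-\sum_i\psi_i)\nu$, which is exactly the part of $\nu$ not yet assigned to a report.

\emph{Step 4: iteration.} In round $j=0,1,\dots$, apply Steps 1--3 to the normalized unassigned part of $\nu$, with $m_j=\lfloor m(7/8)^{j/4}\rfloor$ in place of $m$. This part has mass at most $(7/8)^j$. A captured chain no longer moves. When $m_j=0$, the remaining mass is below $m^{-4}$. Give it one last report and move it to its centroid.

This defines a quantizer with at most $1+\sum_jm_j^d\le Cm^d$ reports. The final label has the law of the report, and the chain ends at the corresponding centroid. Let the decoder draw the starting point given the label. By the Markov property and Jensen's inequality, the mean norm of its bias is at most the sum of the mean drifts,
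\[
\sum_{j:\,m_j\ge1}(7/8)^j\frac{256}{m_j^2}+\frac d{m^4}\le\frac C{m^2}.
\]
Take $m$ of order $Q^{1/d}$. For bounded $Q$, a single report suffices.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Take the reference process of Lemma~\ref{lem:ref}, extended to a stationary process on all integer times. Fix a sensor and omit its index, except in $a_n$ and $P_n$. Note that $1\le a_n\le2A$.

\emph{Step 1: importance of a state.} Let $I$ be the indicator of a delivery in slot $0$. On this event, let $X_0=x(0)$ be the length of the cycle that ends there, and let $X_1,X_2,\dots$ be the lengths of the following cycles. By stationarity, all $X_k$ have the same law on $\{I=1\}$, and counting the slots in a cycle gives
\[
\E[IX_0]=1,\quad\E[IX_0^2]\le2a_n,\quad\E[IX_0^3]\le3\E[\tau^2].
\]
By Cauchy--Schwarz, $\E[I]\ge1/(2a_n)$. Define two measures on states,
\begin{align*}
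W(D)&=\sum_{k\ge1}(1-\kappa)^{k-1}\E\big[I\,\mathbb I\{\xi(0)\in D\}X_0X_k\big],\\
U(D)&=\Pr(u(0)=1,\ \xi(0)\in D),
\end{align*}
with total masses $|W|$ and $|U|$. The Cauchy--Schwarz and H\"older inequalities give
\[
|W|\le2a_n/\kappa,\qquad W(D)\le(900A^2)^{2/3}\nu(D)^{1/3}/\kappa .
\]
Also $U\le\nu$ and $1/(2a_n)\le|U|\le P_n/\kappa$. Hence the weight
\[
w=\frac\kappa{2a_n}\frac{dW}{d\nu}+\frac1{|U|}\frac{dU}{d\nu}
\]
satisfies, with $H=51A^{4/3}$,
\begin{equation}\label{eq:w}
\int w\,d\nu\le2,\qquad\int_Dw\,d\nu\le H\nu(D)^{1/3}.
\end{equation}

\emph{Step 2: performance of the algorithm.} Suppose that every sensor has a quantizer and decoder with
\begin{equation}\label{eq:wbias}
\int w(\xi)\,\|\tilde\xi(\xi)-\xi\|\,\nu(d\xi)\le\delta .
\end{equation}
For every sensor and slot, generate the report, the virtual state, and the real and virtual outcomes that a transmission would have. These tuples are independent across sensors and slots. Given $\xi'$, the real outcome succeeds with probability $\tilde p$ and the virtual outcome with probability $p'$. The virtual trajectory is a function of its initialization and of the virtual states and outcomes. So it has the law of the reference process.

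Call a virtual delivery a \emph{miss} if the real transmission fails. Given all virtual variables, misses are independent, and each has probability
\[
(1-\tilde p/p')^+\le\min\{1-\kappa,\ |\tilde p-p'|/\kappa\}.
\]
The real age is at most the virtual age plus the lengths of the cycles ended by the current run of consecutive misses. Thus a miss that ends a cycle of length $X_0$ adds $X_0$ to each slot of the $k$-th following cycle only if the $k-1$ virtual deliveries in between are also misses. The real AoI of the sensor is therefore at most
\[
a_n+\frac1\kappa\int|\tilde p-p|\,dW\le a_n(1+2\delta/\kappa^2).
\]
Given $\xi'$, the scheduling decision is independent of the report. So the real power is
\[
\int\tilde\omega\,dU\le P_n+|U|\delta\le P_n(1+\delta/\kappa).
\]
Apply Lemma~\ref{lem:thin} with $(1+\rho)(1+\delta/\kappa)$ in place of $1+\rho$. The resulting factor is at most $(1+2\rho)(1+2\delta/\kappa)$. By Lemma~\ref{lem:ref},
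\begin{equation}\label{eq:final}
NJ_Q\le(A+\zeta)(1+2\delta/\kappa^2)(1+2\delta/\kappa).
\end{equation}
Every decoder satisfies \eqref{eq:wbias} with $\delta=4$. We may thus assume $\delta\le4$, and then the right side is at most $(A+\zeta)(1+C\delta)$.

\emph{Step 3: the quantizer.} Let $D_0=\{w<1\}$ and $D_j=\{2^{j-1}\le w<2^j\}$ for $j\ge1$. Put $e_j=2^j\nu(D_j)$. By \eqref{eq:w}, $\sum_je_j\le5$, and $e_j\le2H(e_j2^{-j})^{1/3}$ for $j\ge1$. With $j_0=\lceil3\log_2(2H)\rceil\le CL$, this gives
\[
e_{j_0+i}\le2^{-i/2},\quad i\ge1 .
\]
Let $K=\lfloor Q/(j_0+14)\rfloor$. If $K=0$, then $Q\le CL$, and $\delta=4$ already proves both bounds.

Otherwise apply Lemma~\ref{lem:dec} to the conditional law on each layer of positive mass. Use $K$ reports for each $j\le j_0$, and $\lfloor K2^{-i/8}\rfloor$ reports for layer $j_0+i$ when $1\le i\le8\log_2K$. All remaining layers share one report, which is decoded by sampling their conditional law. At most $(j_0+14)K\le Q$ reports are used. With $d=2$, the left side of \eqref{eq:wbias} is at most
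\begin{multline*}
CK^{-2/d}\Big(5+\sum_{i\ge1}2^{-i/2}2^{i/4}\Big)+2\sum_{i>8\log_2K}2^{-i/2}\\
\le C(L/Q)^{2/d}.
\end{multline*}
Inserting this in \eqref{eq:final} and letting $\zeta\to0$ proves \eqref{eq:upper2}.

\emph{Step 4: the two special cases.} The last display is also valid with $d=1$, so it suffices to obtain that rate on each layer.

In case (a), no power has to be removed, and only the bias of $p$ enters Step 2. Apply Lemma~\ref{lem:dec} to the law of $p$ on the layer, and draw $\omega'$ from its conditional law given $p'$ on that layer.

In case (b), apply Lemma~\ref{lem:dec} to the law of $z$ on the layer. Let $z'$ be the decoded value and let $b$ be its mean absolute bias. The true value $z$ and the decoded value $z'$ have the same law and are independent given the report. So $\E|\E[z\mid z']-z'|=b$, and
\[
\E(z-z')^2=2\E\big[z'(z'-\E[z\mid z'])\big]\le2b .
\]
Taylor's formula gives
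\[
\E\big\|\E[\gamma(z)\mid z']-\gamma(z')\big\|\le\Gamma b+\tfrac\Gamma2\E(z-z')^2\le2\Gamma b .
\]
By Jensen's inequality, the decoder $\xi'=\gamma(z')$ has mean bias norm at most $2\Gamma b$. This proves \eqref{eq:upper1}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Take $\lambda$ with $g(\lambda)-\lambda\cdot\cE=A$ from Lemma~\ref{lem:ref}, and the corresponding $V$. If $\lambda=0$, then $A=g(0)$ is at most the optimal total AoI without power constraints. So active constraints force $\lambda\ne0$. Whenever $\lambda\neq0$, we label the sensors so that $\lambda_1>0$.

\emph{Step 1: reduction to a Jensen gap.} Each $G_\bx(\cS,\boldsymbol\xi)$ is affine in $\xi_1$. Hence
\[
F_\bx(\xi_1)=-\E_{\xi_2,\dots,\xi_N}\min_{|\cS|\le M}G_\bx(\cS,\boldsymbol\xi)
\]
is a convex function on $\mathbb R^2$. Fix any quantizers and any feasible policy $\pi$ that uses them. Let $\bar\xi_1$ be the centroid of the report of sensor 1, and put
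\[
\Delta(\bx)=\E F_\bx(\xi_1)-\E F_\bx(\bar\xi_1)\ge0 .
\]
Even if the BS saw $\xi_2,\dots,\xi_N$, the conditional mean of the slot cost plus $V(\bx(t+1))$ would be at least
\[
|\bx(t)|-\E F_{\bx(t)}(\bar\xi_1)=g+V(\bx(t))+\Delta(\bx(t)).
\]
We may assume $NJ(\pi)\le2A$, since otherwise there is nothing to prove. Summing over $t$ and using \eqref{eq:power} and \eqref{eq:trans},
\[
NJ(\pi)-A\ge\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E\Delta(\bx(t)).
\]
By Markov's inequality, the ages lie in the finite set $\mathcal X=\{\bx:|\bx|\le4A\}$ during at least half of the slots in the long run. After any history, the next $k$ slots contain no delivery with probability at least $(1-p_+)^{Mk}$. So for fixed $k<k'$,
\begin{equation}\label{eq:two}
NJ(\pi)-A\ge c\min_{\bx\in\mathcal X}\big[\Delta(\bx+k\one)+\Delta(\bx+k'\one)\big],
\end{equation}
with $c=(1-p_+)^{Mk'}/4$. We will choose $k$ and $k'$ independently of the quantizers.

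\emph{Step 2: the value function at large ages.} For a set $\mathcal D$ of $m$ sensors, let $\Phi_T(m)$ be the minimum of $\sum_{n\in\mathcal D}\E\min\{\tau_n,T\}$ over unquantized policies subject only to \eqref{eq:hard}. It depends on $\mathcal D$ only through $m$, because the laws are identical. It is nondecreasing in $T$.

Let $\by=\bx+k\one$ with $\bx\in\mathcal X$, and let $\cB$ be the complement of $\mathcal D$. Iterate \eqref{eq:acoe} for $T$ slots from $\by^{\cB}$. The minimizing policy and $V\ge0$ give
\[
V(\by^{\cB})\ge k\Phi_T(m)-gT .
\]
The policy that attains $\Phi_T(m)$ has $\sum_{n\in\mathcal D}\Pr(\tau_n>T)\le\Phi_T(m)/T$. With \eqref{eq:Vbounds}, it gives
\[
V(\by^{\cB})\le k\Phi_T(m)(1+2g/T)+C_T,
\]
where $C_T$ does not depend on $k$. Letting $k\to\infty$ and then $T\to\infty$,
\begin{equation}\label{eq:Phi}
V(\by^{\cB})/k\to\Phi(N-|\cB|),\qquad\Phi=\lim_T\Phi_T .
\end{equation}
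By \eqref{eq:Vbounds}, $\Phi$ is finite and $\Phi(m)-\Phi(m-1)\ge1$.

\emph{Step 3: competition for the last channel.} By \eqref{eq:Phi}, $G_\by(\cS,\boldsymbol\xi)/k$ converges, uniformly in $\boldsymbol\xi\in\mathcal R^N$ and $\bx\in\mathcal X$, to $\E_{\cB}\Phi(N-|\cB|)$. This limit is symmetric and multi-affine in $(p_n)_{n\in\cS}$, with every partial derivative at most $-1$. Adding a sensor to $\cS$ lowers it by at least $p_-$.

Split $[p_-,p_+]$ into five equal intervals $I_1,\dots,I_5$, in increasing order. Let $\cT=\{3,\dots,M+1\}$, which is empty if $M=1$. Let $\Omega$ be the event that $p_n\in I_5$ for $n\in\cT$ and $p_n\in I_1$ for $n\ge M+2$. It has positive probability.

Suppose that $\Omega$ holds, $p_2\in I_3$, and $k$ is large. Then every minimizing set is $\cT\cup\{1\}$ or $\cT\cup\{2\}$, for the following reasons.
\begin{itemize}
\item A set with fewer than $M$ members is improved by adding one.
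\item A set of size $M$ that omits a member of $\cT$ contains a sensor outside $\cT\cup\{1\}$. Exchanging the two improves it.
\item The set $\cT\cup\{n\}$ with $n\ge M+2$ is improved by replacing $n$ with $2$.
\end{itemize}
Each improvement is bounded away from zero in the limit. Consequently, for all $\xi_1\in\mathcal R$,
\[
-\min_{\cS}G_\by(\cS,\boldsymbol\xi)=-G_\by(\cT,\boldsymbol\xi)+\max_{i=1,2}(h_ip_i-\lambda_i\omega_i).
\]
Here $h_i=\E_{\cB}[V(\by^{\cB})-V(\by^{\cB\cup\{i\}})]$, where $\cB$ is the set of deliveries from $\cT$. The $h_i$ do not depend on $\xi_1$ or $\xi_2$. By \eqref{eq:Vbounds} and \eqref{eq:Phi}, there is a constant $C_0$ such that, uniformly,
\begin{equation}\label{eq:h}
k\le h_i\le C_0k,\qquad(h_1-h_2)/k\to0 .
\end{equation}

\emph{Step 4: curvature in two directions.} The function
\[
z\mapsto\int_{I_3}\max\{z,\ h_2p_2-\lambda_2\omega_2\}\,dp_2
\]
equals $z^2/(2h_2)$ plus an affine function on the interval $h_2I_3-\lambda_2\omega_2$. Let $I'$ be the middle third of $I_3$, and let $\mathcal R'=[\omega_-,\omega_+]\times I'$. By \eqref{eq:h}, for all large $k$, the point $z=h_1p_1-\lambda_1\omega_1$ lies in that interval whenever $\xi_1\in\mathcal R'$.

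The law of $\xi_2$ dominates a positive multiple of Lebesgue measure on $[\omega_-,\omega_+]\times I_3$. Integrate over this part of the law and over $\Omega$. The rest of the expectation defining $F_\by$ is convex in $\xi_1$. It follows that on $\mathcal R'$, the function $F_\by$ is a convex function plus a positive multiple of the quadratic form
\[
\mathcal Q_k(\omega,p)=\E\big[\mathbb I\{\Omega\}\,(h_1p-\lambda_1\omega)^2/h_2\big].
\]
Fix such a $k$, and fix $k'>C_0k$. Suppose $\lambda_1>0$. Then $\mathcal Q_k$ can vanish at $(\omega,p)\ne0$ only if $p\ne0$ and $\lambda_1\omega/p\in[k,C_0k]$. The corresponding range for $k'$ is disjoint from this one, so $\mathcal Q_k+\mathcal Q_{k'}$ is positive definite.

Put $F=F_{\bx+k\one}+F_{\bx+k'\one}$. We have shown that $F(\xi)-c\|\xi\|_2^2$ is convex on $\mathcal R'$ if $\lambda_1>0$. If $\lambda_1=0$, the same holds for $F(\xi)-cp^2$. Since $\mathcal X$ is finite, one $c>0$ serves for all $\bx\in\mathcal X$.

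\emph{Step 5: counting.} We finish with a volume argument, as in \cite{tal}. Let $\lambda_1>0$, and let $\mathcal R''\subset\mathcal R'$ be the strip over the middle third of $I'$. Let $\ell_q$ be an affine function supporting $F$ at the centroid $\bar\xi_{1,q}$. For $\xi\in\mathcal R''$, the function $F-\ell_q$ is nonnegative and nondecreasing along the segment from $\bar\xi_{1,q}$ to $\xi$. The last $1/45$ of this segment lies in $\mathcal R'$, where $F$ is strongly convex. Hence
\[
F(\xi)-\ell_q(\xi)\ge c\|\xi-\bar\xi_{1,q}\|_2^2 .
\]
Given the report $q$, the mean of $\ell_q(\xi_1)$ is $F(\bar\xi_{1,q})$. So the bracket in \eqref{eq:two} equals $\E[F(\xi_1)-\ell_q(\xi_1)]$, which is at least
\[
c\,\E\Big[\mathbb I\{\xi_1\in\mathcal R''\}\min_q\|\xi_1-\bar\xi_{1,q}\|_2^2\Big].
\]
The density is bounded above. For a small constant $c'$, any $Q$ discs of radius $c'/\sqrt Q$ therefore cover at most half of the mass of $\mathcal R''$. The last expression is then at least $c/Q$.

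If $\lambda_1=0$, the same argument applies to the coordinate $p$ alone, with $Q$ strips of width $c'/Q$ in place of the discs. It gives $c/Q^2$. In both cases \eqref{eq:two} completes the proof.\hfill\IEEEQED

\end{document}
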